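# The Cost of Efficient Inference on Treatment Effects in High-Dimensional Settings: Boosting in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much computation does valid inference on a treatment effect require when there are $n$ observations and $p\ge n$ potential controls, about $s$ of which matter? Double selection with $L_2$-Boosting takes $O(nps\log n)$ operations, and merely reading the design takes $np$. We show that, up to logarithmic factors, the answer is $p\sqrt{ns}$. A randomized Boosting procedure with this running time has the same first-order expansion as full-data double selection and gives uniformly valid confidence intervals. It needs only approximate sparsity and no beta-min condition. Conversely, no algorithm that reads substantially fewer entries is root-$n$ consistent, however it chooses them. The bounds match for all well-conditioned designs when $s\le n^{1/5}$, and for locally dependent designs of unknown structure when $s$ is almost as large as $\sqrt n$. For general designs between these sparsity levels the running time is still $o(np)$. With many instruments the optimal cost is $ps$.

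## 1. Introduction

Boosting is attractive for causal inference with many covariates largely because it is cheap. Kueck, Luo, Spindler and Wang (2023), henceforth KLSW, show that iterated post- and orthogonal $L_2$-Boosting can replace Lasso in double selection (Belloni, Chernozhukov and Hansen, 2014) and in instrument selection (Belloni, Chen, Chernozhukov and Hansen, 2012). The limit distributions are unchanged, so the case for Boosting rests on computation. KLSW count $O(nps\log n)$ operations and measure about half the CPU time of Lasso. This raises the question of how cheap valid inference can be.

This paper answers the question with upper bounds on running time and unconditional lower bounds on the number of design entries read. Up to logarithmic factors, and in the ranges stated in Section 4, the costs are as follows.

| Task | Optimal cost |
|---|---|
| Efficient inference with many instruments | $ps$ |
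| **Efficient inference with many controls** | $p\sqrt{ns}$ |
| Estimating a nuisance regression at rate $o(n^{-1/4})$ | $ps\sqrt n$ |
| Estimating a nuisance regression at the Lasso rate | $pn$ |

The second line is the main result. It improves the operation count of KLSW by a factor $\sqrt{ns}$ with no first-order loss of precision. The third line shows that the usual route to valid inference cannot reach it. That route combines an orthogonal moment with nuisance estimates converging faster than $n^{-1/4}$ (Chernozhukov et al., 2018), and it is too expensive by a factor $\sqrt s$. Our procedure finds only a random sample of the weak confounders and weights them so that the omitted variable bias cancels on average.

Several lines of earlier work are relevant. First-order methods solve Lasso in nearly linear time (Agarwal, Negahban and Wainwright, 2012). For parametric models, Su and Wang (2024) recover full efficiency from a subsample of size $\gg\sqrt n$ and one pass over all the data. Qu, Xu and Zhang (2026) study double machine learning on a subsample and review methods that subsample only the nuisance fit. In the sparse model, fitting the nuisance on a subsample leads to the cost $ps\sqrt n$.

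Sublinear algorithms for optimization and prediction go back to Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) and Clarkson, Hazan and Woodruff (2012). The last two lines of the table are versions of the adaptive sensing bound of Arias-Castro, Candès and Davenport (2013) and are included for comparison. We know of no earlier sharp bound on the cost of inference in these models.

The paper proceeds as follows. Section 2 states the problem and explains the rate. Section 3 defines the algorithms and credits their ingredients. Section 4 contains the results, and Section 5 concludes. All proofs are in Appendix A.

## 2. Estimation of Treatment Effects under a Computational Budget

We observe $n$ i.i.d. copies of $(y,d,x)$, with $x\in\mathbb R^p$ and $p\ge n$, from the model

$$y=\alpha_0d+x^\top\beta+r_1(x)+\xi,\qquad E[\xi\mid d,x]=0,\tag{1}$$

$$d=x^\top\gamma+r_2(x)+\nu,\qquad E[\nu\mid x]=0.\tag{2}$$

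Here $\beta$ and $\gamma$ are sparse and $r_1,r_2$ are approximation errors. The reduced-form coefficient of $y$ is $\pi=\beta+\alpha_0\gamma$.

**Definition 1.** A procedure has *budget* $B$ if it reads at most $B$ entries $x_{ij}$. It may see all $(y_i,d_i)$, randomize, and choose each entry using everything seen so far. *Running time* counts arithmetic operations, comparisons, random bits and accesses to single entries at unit cost.

Running time $B$ implies budget $B$. Our upper bounds are on running time and our lower bounds are on the budget.

The following heuristic explains the rate. Suppose that the controls are independent and that $s$ of them have coefficients of size $a$ in both equations. Omitting them causes a bias of order $sa^2$, and recognizing one takes about $a^{-2}$ entries of its column. A selection method must find them whenever $sa^2\gtrsim n^{-1/2}$. In the worst case this costs $p/a^2=ps\sqrt n$.

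Alternatively, inspect a random fraction $\phi$ of the columns and give each confounder found the weight $1/\phi$. This estimates the bias with variance $sa^4/\phi$, so $\phi=nsa^4$ suffices, at cost $pnsa^2$. The cheaper of the two strategies never costs more than $p\sqrt{ns}$.

A proof must also handle coefficients of many unknown sizes and unknown correlations among the controls. With correlations, a confounder need not be marginally correlated with $d$ or $y$ at all.

**Notation.** Write $\ell=\log p$ and $\Sigma=E[xx^\top]$. The average over a set of rows $I$ is $\mathbb E_I$. When $E$ is applied to a fitted function, it integrates over a new observation with the fitted coefficients held fixed. The Euclidean norm is $\|\cdot\|$ and the sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Soft thresholding, $\mathrm{st}_\lambda(u)=\mathrm{sign}(u)(|u|-\lambda)_+$, acts coordinatewise. A constant $\kappa\ge10$ is fixed throughout, and $\lesssim$ hides constants depending only on $\kappa$.

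## 3. Boosting with Random Precision

The algorithms depend on a block size $m$ and a number of levels $L\ge0$. For a sufficiently large constant $C_0=C_0(\kappa)$, put

$$\eta=1/\kappa,\qquad T=\lceil C_0\log n\rceil,\qquad \tau=C_0\sqrt{\ell/m},\qquad \tau_k=2^{-k/2}\tau .$$

A *fresh block* is a set of rows, fixed in advance, that no other step uses. The response $w$ is either $d$ or $y$.

### 3.1. Thresholded Stochastic Boosting

Like $L_2$-Boosting, the first algorithm repeatedly computes the covariances between the residual and the $p$ regressors. It does so on subsamples, as in Friedman (2002). It updates all coordinates at once and then thresholds, which makes it a minibatch form of iterative soft thresholding (Daubechies, Defrise and De Mol, 2004).

**Algorithm 1 (Pilot fit).**

1. Set $\theta^0=0$.
2. For $t=0,\dots,T-1$, take a fresh block $I_t$ of $m$ rows and set
$$\theta^{t+1}=\mathrm{st}_{2\tau}\big(\theta^t+\eta\,\mathbb E_{I_t}[x(w-x^\top\theta^t)]\big).$$
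3. Return $\hat\theta=\theta^T$.

### 3.2. The Correction Step

The pilot leaves residual covariances $c=E[x(w-x^\top\hat\theta)]$ that may be too small to detect with $m$ rows. The second algorithm gives each column its own random sample size. Most columns receive about $m$ rows, and a few receive many more.

**Algorithm 2 (Covariances at random precision).**

1. Take a fresh block of $2^Lm$ rows and compute $U_i=w_i-x_i^\top\hat\theta$ on it.
2. Draw independent levels $K_1,\dots,K_p\in\{0,\dots,L\}$ with $P(K_j\ge k)=2^{-k}$.
3. For each $j$ and $k\le K_j$, let $\hat c_{j,k}$ be $\mathrm{st}_{2\tau_k}$ applied to the average of $x_{ij}U_i$ over the first $2^km$ rows of the block.
4. Return the vector $v$ with
$$v_j=\hat c_{j,0}+\sum_{k=1}^{K_j}2^k(\hat c_{j,k}-\hat c_{j,k-1}).$$

The vector $v$ is sparse and nearly unbiased for $c$. The third algorithm converts these covariances into coefficients by finding a sparse $g$ with $\Sigma g\approx v$.

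**Algorithm 3 (Balancing).**

1. Set $\lambda=\tau\|v\|$, $g^0=0$ and $u^0=\eta v$.
2. For $t=0,\dots,T-1$, take a fresh block $I_t$ of $m$ rows and set
$$g^{t+1}=\mathrm{st}_{2\lambda}(u^t),\qquad \Delta^t=g^{t+1}-g^t,\qquad u^{t+1}=u^t+\Delta^t-\eta\,\mathbb E_{I_t}[x\,(x^\top\Delta^t)].$$
3. Return $g=g^T$.

We call $\hat\theta+g$ a *corrected fit*. Different corrected fits use different blocks in Algorithms 2 and 3, and independent levels.

### 3.3. Comparison to Existing Methods

A corrected fit can predict worse than its pilot. What improves is its mean over the random levels, and that mean governs the bias of the treatment effect estimate.

The ingredients have precedents. Estimating a sum from terms measured at random precisions is the precision sampling of Andoni, Krauthgamer and Onak (2011), which builds on Indyk and Woodruff (2005). The weighted telescoping sum is that of McLeish (2011) and Rhee and Glynn (2015). Balancing in the maximum norm comes from Javanmard and Montanari (2014). Applying fresh rows only to the increments $\Delta^t$ is the recursive gradient device of Nguyen et al. (2017). Pairing independent low-bias nuisance fits, as in case (b) below, follows Newey and Robins (2018).

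## 4. Main Results

All limits are taken as $n\to\infty$ along arbitrary sequences of distributions satisfying the stated assumptions. The quantities $p$, $s$ and $D$ may depend on $n$.

### 4.1. New Results on Boosting

**Assumption 1 (Design).** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\|x^\top u\|_{\psi_2}\le\kappa\|u\|$ for all $u$.

**Assumption 2 (Approximate sparsity).** We have $w=x^\top\theta+r(x)+\varepsilon$ with $E[\varepsilon\mid x]=0$, $\|\theta\|_0\le2s$ and $E[r^2]\le4\kappa^3s\ell/n$. Moreover, $\|\theta\|$, $\|r\|_{\psi_2}$ and $\|\varepsilon\|_{\psi_2}$ are at most $2\kappa^2$.

The next assumption is used only where it is named.

**Assumption 3 (Local dependence).** There is a graph on $\{1,\dots,p\}$ such that:

(i) every ball of radius $\log^2n$ has at most $D$ vertices;

(ii) $\sum_{k\in J}\Sigma_{jk}^2\le n^{-3/4}$ for every $j$ and every set $J$ of at most $\sqrt n$ vertices, none equal or adjacent to $j$.

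**Comment 1.** The algorithms do not know the graph. Uncorrelated controls have $D=1$, and block-diagonal designs have $D$ equal to the largest block size. If $\Sigma_{jk}=0.5^{|j-k|}$ in some unknown ordering, then $D=O(\log^3n)$. Exponentially decaying correlations on a lattice of fixed dimension also give polylogarithmic $D$.

Let $E_*$ and $\mathrm{Var}_*$ refer to the random levels, conditionally on the data.

**Theorem 1 (Pilot and corrected fits).** *Suppose that Assumptions 1 and 2 hold, $s\tau^2\to0$, and the blocks fit in the sample. With probability tending to one the following statements hold. The event on which (i) and (ii) hold depends on the data only.*

*(i) $\|\hat\theta-\theta\|\lesssim\sqrt s\,\tau$, $\|\hat\theta\|_0\lesssim s$ and $\|c\|\lesssim\sqrt s\,\tau$.*

*(ii) Put $\bar v=E_*v$, $\zeta=v-\bar v$ and $H=\{j:|c_j|>\tau_L\}$. The vector $v$ is supported on $H$, the $\zeta_j$ are independent given the data, and*
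$$\|\bar v-c\|_\infty\le3\tau_L,\qquad \mathrm{Var}_*(\zeta_j)\lesssim\tau^2\ell,\qquad E_*\|v\|^2\lesssim\|c\|^2+|H|\tau^2\ell .$$

*(iii) $\|g\|\lesssim\|v\|$, $\|g\|_0\lesssim\tau^{-2}$ and $\|v-\Sigma g\|_\infty\lesssim\tau\|v\|$.*

*(iv) Suppose also that Assumption 3 holds and $\tau\ge2\kappa^2n^{-3/8}$. If the set of vertices within distance $T$ of $\mathrm{supp}(v)$ has at most $\sqrt n$ elements, then it contains $\mathrm{supp}(g)$.*

*(v) The three algorithms take $O(pm\log n)$ operations.*

**Comment 2.** By (ii), the mean of $v$ is as accurate as an estimate from $2^Lm$ rows. The average column is read on only $m(1+L/2)$ rows. Part (iii) requires no sparsity of $\Sigma$ or $\Sigma^{-1}$.

### 4.2. Inference for Treatment Effects

#### 4.2.1. Inference with Many Controls

**A.1.** The model (1)–(2) and Assumption 1 hold. Further:

(i) $\|\beta\|_0,\|\gamma\|_0\le s$ and $E[r_1^2],E[r_2^2]\le\kappa s\ell/n$;

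(ii) $|\alpha_0|$, $\|\beta\|$, $\|\gamma\|$ and the sub-Gaussian norms of $r_1,r_2,\xi,\nu$ are at most $\kappa$;

(iii) $E[\nu^2]\ge1/\kappa$ and $E[\nu^2\xi^2]\ge1/\kappa$.

Heteroscedasticity is allowed. Under A.1, Assumption 2 holds for $(w,\theta)=(d,\gamma)$ and for $(w,\theta)=(y,\pi)$.

The estimator is computed in three steps, with block size $m=\lceil M\ell^4\rceil$ and $M$ as specified in step 2.

1. Run Algorithm 1 on $d$ and on $y$ to obtain $\hat\gamma$ and $\hat\pi$.
2. Let $\tilde\gamma$ be a corrected fit for $d$, and define $\check\gamma,\check\pi$ according to the case.
   - **(a) General design.** Take $M=\max\{\sqrt{ns},\,n^{1/3}s^{4/3}\}$ and the largest $L$ with $2^L\le ns^2/M^2$. Set $\check\gamma=\hat\gamma$ and $\check\pi=\hat\pi$.
   - **(b) Locally dependent design.** Take $M=\sqrt{nsD}$ and the largest $L$ with $2^Lm\le n/\ell$. Let $\check\gamma$ and $\check\pi$ be two further corrected fits, for $d$ and for $y$.
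3. On the set $I$ of unused rows, put $\hat\nu=d-x^\top\tilde\gamma$ and
$$\check\alpha=\frac{\mathbb E_I[\hat\nu\,(y-x^\top\check\pi)]}{\mathbb E_I[\hat\nu\,(d-x^\top\check\gamma)]},\qquad \hat\sigma^2=\frac{\mathbb E_I[\hat\nu^2\hat\xi^2]}{(\mathbb E_I[\hat\nu^2])^2},$$
where $\hat\xi=y-x^\top\check\pi-\check\alpha(d-x^\top\check\gamma)$.

Step 3 reads only the columns with a nonzero fitted coefficient. To make the time bound deterministic, we stop with an arbitrary output after $Cpm\log n$ operations, for a large constant $C=C(\kappa)$.

**Theorem 2 (Efficient inference in sublinear time).** *Let A.1 hold. In case (a), assume $s\ell^6=o(\sqrt n)$. In case (b), assume Assumption 3 and $sD\ell^6=o(\sqrt n)$. Then*

$$\sqrt n(\check\alpha-\alpha_0)=\frac1{E[\nu^2]}\,\frac1{\sqrt n}\sum_{i=1}^n\nu_i\xi_i+o_P(1),\qquad \hat\sigma^{-1}\sqrt n(\check\alpha-\alpha_0)\to_d N(0,1).\tag{3}$$

*The running time is*

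$$O\big(p(\sqrt{ns}+n^{1/3}s^{4/3})\ell^5\big)\ \text{ in case (a)},\qquad O\big(p\sqrt{nsD}\,\ell^5\big)\ \text{ in case (b)}.$$

*In both cases it is $o(np)$.*

The theorem holds along every sequence of distributions, which gives uniform validity.

**Corollary 1.** *For fixed $q\in(0,1)$, the coverage of $[\check\alpha\pm\Phi^{-1}(1-q/2)\hat\sigma/\sqrt n]$ converges to $1-q$, uniformly over the distributions allowed in Theorem 2.*

**Comment 3.** The expansion (3) is that of full-data double selection, and of the oracle that knows both nuisance functions. Under homoscedasticity its variance is the semiparametric efficiency bound. This is the sense in which we call the estimator efficient.

#### 4.2.2. Inference in an Instrumental Variable Model

Now let $x$ be a vector of instruments.

**B.1.** We have $y=\alpha_0d+\xi$ with $E[\xi\mid x]=0$, $|\alpha_0|\le\kappa$ and $\|\xi\|_{\psi_2}\le\kappa$. Assumption 1 holds, and Assumption 2 holds for $w=d$. The optimal instrument $F=E[d\mid x]$ satisfies $E[F^2]\ge1/\kappa$ and $E[F^2\xi^2]\ge1/\kappa$.

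Here no correction is needed. Run Algorithm 1 on $d$ with $m=\lceil s\ell^2\rceil$, and put $\hat F=x^\top\hat\gamma$. On the unused rows, and with the same time limit as above, compute

$$\hat\alpha=\frac{\mathbb E_I[\hat Fy]}{\mathbb E_I[\hat Fd]},\qquad \hat\sigma^2=\frac{\mathbb E_I[\hat F^2(y-\hat\alpha d)^2]}{(\mathbb E_I[\hat F^2])^2}.$$

This is a very unequal version of the sample split in Belloni et al. (2012).

**Theorem 3.** *Let B.1 hold and $s\ell^3=o(n)$. The running time is $O(ps\ell^3)$, and*

$$\sqrt n(\hat\alpha-\alpha_0)=\frac1{E[F^2]}\,\frac1{\sqrt n}\sum_{i=1}^nF_i\xi_i+o_P(1),\qquad \hat\sigma^{-1}\sqrt n(\hat\alpha-\alpha_0)\to_d N(0,1).$$

### 4.3. Lower Bounds

Let $\mathbf P_n$ consist of the jointly Gaussian, exactly sparse distributions that satisfy A.1 and Assumption 3 with $D=1$. Let $\mathbf Q_n$ consist of the jointly Gaussian, exactly sparse distributions that satisfy B.1.

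**Theorem 4 (No algorithm is substantially cheaper).** *There is an absolute constant $c_*>0$ such that the following statements hold for all estimators with budget $B$.*

*(i) If $s\le\sqrt n$ and $B=o(p\sqrt{ns}/\log n)$, then for every fixed $u>0$,*
$$\liminf_n\ \sup_{P\in\mathbf P_n}P\big(\sqrt n|\hat\alpha-\alpha_0|>u\big)\ge c_* .$$

*(ii) If $s\le\sqrt n$, $0<\epsilon_n\le n^{-3/8}$ and $B=o(ps/(\epsilon_n\log n))$, then*
$$\liminf_n\ \sup_{P\in\mathbf P_n}P\big(\|\hat\gamma-\gamma\|^2>\epsilon_n/288\big)\ge c_* .$$

*(iii) If $s\le n$ and $B=o(ps/\log n)$, then the conclusion of (i) holds with $\mathbf Q_n$ in place of $\mathbf P_n$.*

These bounds allow unlimited computation and rest on no complexity-theoretic conjecture. Since $n^{1/3}s^{4/3}\le\sqrt{ns}$ exactly when $s\le n^{1/5}$, Theorems 2–4 give the following characterization.

**Corollary 2 (The cost of efficient inference).** *Assume the growth conditions of Theorems 2 and 3. Up to powers of $\log p$, the minimal running time and the minimal budget for efficient inference coincide. They equal*

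- *$p\sqrt{ns}$ with many controls, over all designs satisfying Assumption 1, if $s\le n^{1/5}$;*
- *$p\sqrt{ns}$ with many controls, over locally dependent designs with polylogarithmic $D$;*
- *$ps$ with many instruments.*

**Comment 4.** Take $\epsilon_n=n^{-1/2}$ in Theorem 4(ii). A nuisance rate of $o(n^{-1/4})$ then requires a budget of order $ps\sqrt n/\log n$. In the first two cases of Corollary 2, once $s$ exceeds a fixed power of $\log p$, every cost-optimal procedure must therefore violate this rate condition for some distributions. Similarly, the Lasso rate $s\ell/n$ for the squared error requires a budget of order $np/(\ell\log n)$.

## 5. Conclusion

Efficient inference on a treatment effect is possible after reading a vanishing fraction of the design. With many controls its cost is $p\sqrt{ns}$, the geometric mean of the cost $ps$ of inference with many instruments and the cost $pn$ of prediction at the Lasso rate. The same bounds determine how many covariate measurements must be collected when measurement is the expensive step.

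The results have limits. For arbitrary well-conditioned designs with $s>n^{1/5}$, the upper and lower bounds differ by a factor $(s^5/n)^{1/6}$, and we do not know the exact cost. We assume a bounded spectrum and sub-Gaussian tails, whereas KLSW work with sparse eigenvalues and weaker moment conditions on the errors. The tuning uses upper bounds on $s$, $\kappa$ and $D$. Finally, the powers of $\log p$ are not optimized, and we make no claim about speed at moderate sample sizes.

## Appendix A. Proofs of Theoretical Results

We use one concentration inequality. A product of sub-Gaussian variables is sub-exponential, so Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3) and a union bound give the following. For a fixed function $U$ of an observation and a block $I$ with $|I|\ge\ell$, with probability at least $1-2p^{-2}$,

$$\big\|\mathbb E_I[xU]-E[xU]\big\|_\infty\le C_1\|U\|_{\psi_2}\sqrt{\ell/|I|},\tag{4}$$

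where $C_1=C_1(\kappa)$. Because blocks are fresh, (4) applies conditionally on all earlier steps. We use it $O(\log n)$ times, so all instances hold together with probability tending to one.

Put $\rho=1-\kappa^{-2}$. Assumption 1 gives $\|\mathrm{Id}-\eta\Sigma\|_{\mathrm{op}}\le\rho$.

### Proof of Theorem 1

**(i)** Let $e^t=\theta^t-\theta$. The vector thresholded in round $t$ is $\theta+q^t+z^t$, where

$$q^t=(\mathrm{Id}-\eta\Sigma)e^t+\eta E[xr]$$

and $z^t$ is the sampling error. As long as $\|e^t\|\le\|\theta\|+1$, the residual has sub-Gaussian norm bounded in terms of $\kappa$. Then (4) gives $\|z^t\|_\infty\le\tau$ for large $C_0$. Also,

$$\|E[xr]\|\le(\kappa E[r^2])^{1/2}\lesssim\sqrt{s\ell/n}\lesssim\sqrt s\,\tau.\tag{5}$$

On $\mathrm{supp}(\theta)$ we have $|e_j^{t+1}|\le|q_j^t|+3\tau$. Off the support we have $|e_j^{t+1}|\le|q_j^t|\,1\{|q_j^t|>\tau\}$. Hence $\|e^{t+1}\|\le\rho\|e^t\|+C\sqrt s\,\tau$. By induction, for large $n$,

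$$\|e^t\|\le\rho^t\|\theta\|+C\kappa^2\sqrt s\,\tau\le\|\theta\|+1 .$$

Since $\rho^{T-1}\le1/n\le\tau$, both $\|e^T\|$ and $\|q^{T-1}\|$ are $\lesssim\sqrt s\,\tau$. Therefore $\|\hat\theta\|_0\le2s+\|q^{T-1}\|^2/\tau^2\lesssim s$. The bound on $\|c\|$ follows from (5) and

$$c=\Sigma(\theta-\hat\theta)+E[xr].\tag{6}$$

**(ii)** Define $\hat c_{j,k}$ for all $k\le L$, whether or not the algorithm computes it. These are functions of the data. By (4), for all $j$ and $k$, the average at level $k$ is within $\tau_k$ of $c_j$. Consequently,

$$|\hat c_{j,k}-c_j|\le3\tau_k,\qquad |\hat c_{j,k}|\le(|c_j|-\tau_k)_+ .$$

In particular, $v_j=0$ for $j\notin H$. Because $P(K_j\ge k)=2^{-k}$, the sum defining $v_j$ telescopes in expectation to $\bar v_j=\hat c_{j,L}$. Thus $\|\bar v-c\|_\infty\le3\tau_L$ and $\|\bar v\|\le\|c\|$.

Next, $|\hat c_{j,k}-\hat c_{j,k-1}|\le8\tau_k$, so $|v_j-\hat c_{j,0}|\le28\,\tau\,2^{K_j/2}$. Since $E[2^{K_j}]=1+L/2\lesssim\ell$, we obtain $\mathrm{Var}_*(v_j)\lesssim\tau^2\ell$. Summing over $H$ bounds $E_*\|v\|^2$. Given the data, $v_j$ depends only on $K_j$, which gives independence.

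**(iii)** The case $v=0$ is trivial, so assume $v\ne0$. Now let

$$z^t=-\eta\big(\mathbb E_{I_t}[xx^\top]-\Sigma\big)\Delta^t,\qquad Z^t=\sum_{k<t}z^k,\qquad q^t=(\mathrm{Id}-\eta\Sigma)g^t+\eta v .$$

The recursion gives $u^t=q^t+Z^t$. By (4), for large $C_0$,

$$\|z^t\|_\infty\le\frac{\tau\|\Delta^t\|}{10\kappa^4}.$$

For the proof only, define $g^{T+1}=\mathrm{st}_{2\lambda}(u^T)$ and $\Delta^T=g^{T+1}-g^T$. With $\rho_1=1-1/(2\kappa^2)$, we claim that

$$\|\Delta^t\|\le\rho_1^t\|v\|,\qquad 0\le t\le T.\tag{7}$$

This holds for $t=0$. Suppose that it holds up to some $t<T$. Summing the geometric series gives, for all $k\le t+1$,

$$\|g^k\|\le2\kappa^2\|v\|,\qquad \|Z^k\|_\infty\le\lambda,\qquad \|q^k\|\le3\kappa^2\|v\| .$$

It follows that

$$g_j^{k+1}\ne0\ \Longrightarrow\ |q_j^k|>\lambda,\tag{8}$$

and hence $\|g^{k+1}\|_0\le9\kappa^4/\tau^2$. So $\Delta^{t+1}=g^{t+2}-g^{t+1}$ has at most $18\kappa^4/\tau^2$ nonzero entries.

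Soft thresholding is 1-Lipschitz. Each entry of $\Delta^{t+1}$ is therefore bounded in absolute value by the corresponding entry of $u^{t+1}-u^t=(\mathrm{Id}-\eta\Sigma)\Delta^t+z^t$. Thus

$$\|\Delta^{t+1}\|\le\rho\|\Delta^t\|+\frac{5\kappa^2}{\tau}\|z^t\|_\infty\le\rho_1\|\Delta^t\| .$$

This proves (7), together with the bounds on $\|g\|$ and $\|g\|_0$. Finally,

$$\eta(v-\Sigma g^T)=(u^T-g^{T+1})+\Delta^T-Z^T .$$

The maximum norm of the right side is at most $2\lambda+\rho_1^T\|v\|+\lambda\le4\lambda$, because $\rho_1^T\le1/n\le\tau$.

**(iv)** We show by induction that $\mathrm{supp}(g^k)$ lies within distance $k$ of $\mathrm{supp}(v)$. Suppose this holds for some $k<T$, so that $\|g^k\|_0\le\sqrt n$. Let $j$ be at distance more than $k+1$ from $\mathrm{supp}(v)$. Then $v_j=0$, and $j$ is neither in nor adjacent to $\mathrm{supp}(g^k)$. Assumption 3(ii) gives

$$|q_j^k|=\eta|(\Sigma g^k)_j|\le n^{-3/8}\cdot2\kappa^2\|v\|\le\lambda .$$

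By (8), $g_j^{k+1}=0$.

**(v)** Each round of Algorithms 1 and 3 costs $O(pm)$. In Algorithm 2 the residuals cost $O(ns)=O(pm)$, since $n\le p$ and $s\le m$. The levels and running averages cost $O(m\sum_j2^{K_j})$. The sum $\sum_j2^{K_j}$ has mean $p(1+L/2)$ and variance at most $p2^L(1+L/2)$. As $2^L\le n/m=o(p)$, Chebyshev's inequality bounds it by twice its mean with probability tending to one. ∎

### Proof of Theorem 2

**Step 1: Rows and running time.** The fits use $O(mT+m2^L)$ rows. In case (a), put

$$\omega=s/M=\min\{(s/n)^{1/2},(ns)^{-1/3}\}.$$

Then $2^L\asymp n\omega^2=\min\{s,(n/s^2)^{1/3}\}\ge1$. The growth condition gives

$$\frac{M\ell^5}{n}\le\ell^5\max\Big\{\frac{s}{\sqrt n},\Big(\frac{s^2}{n}\Big)^{2/3}\Big\}\to0,\qquad \frac{m2^L}{n}\lesssim\ell^4s\omega\le\ell^4\Big(\frac{s^2}{n}\Big)^{1/3}\to0 .$$

In case (b), $M\ell^5/n=\ell^5\sqrt{sD/n}\to0$, so $L$ is well defined, and $m2^L\le n/\ell$.

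In both cases $mT\lesssim M\ell^5$, so $|I|/n\to1$. Also $s\tau^2\to0$, so Theorem 1 applies. The fitted vectors have $O(s+\tau^{-2})=O(m)$ nonzero entries, and the final step costs $O(nm)=O(pm)$. The total is $O(pm\log n)=O(pM\ell^5)=o(np)$. The time limit is reached with probability tending to zero.

**Step 2: Reduction to a bias bound.** Put $\check\beta=\check\pi-\alpha_0\check\gamma$ and

$$f=x^\top(\gamma-\tilde\gamma)+r_2,\qquad \check f=x^\top(\gamma-\check\gamma)+r_2,\qquad h=x^\top(\beta-\check\beta)+r_1 .$$

Then

$$\check\alpha-\alpha_0=\frac{\mathbb E_I[(\nu+f)(\xi+h)]}{\mathbb E_I[(\nu+f)(\nu+\check f)]}.$$

Steps 3 and 4 establish that

$$\|v\|=o_P(1)\ \text{ for each correction},\qquad E[fh]=o_P(n^{-1/2}).\tag{9}$$

Assume (9) for now. By Theorem 1(i) and (iii), all coefficient errors are $o_P(1)$. Moreover, $E[r_k^4]\le(E[r_k^2]E[r_k^6])^{1/2}\to0$. Hence $E[f^4]$, $E[\check f^4]$ and $E[h^4]$ are $o_P(1)$.

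Condition on the levels and on the rows outside $I$. The variables $f\xi$, $\nu h$ and $fh-E[fh]$ are then centered, with variances $o_P(1)$. So the numerator is $\mathbb E_I[\nu\xi]+o_P(n^{-1/2})$, and the denominator is $E[\nu^2]+o_P(1)$. Since $|I|/n\to1$, this proves the expansion in (3).

Markov's inequality shows that $\mathbb E_I[(\hat\nu-\nu)^4]$ and $\mathbb E_I[(\hat\xi-\xi)^4]$ are $o_P(1)$. By Hölder's inequality and the law of large numbers, $\hat\sigma^2=E[\nu^2\xi^2]/(E[\nu^2])^2+o_P(1)$. Lyapunov's central limit theorem completes (3).

**Step 3: Proof of (9) in case (a).** Here

$$s\tau^2\asymp\omega\ell^{-3},\qquad \omega\le\sqrt{s/n},\qquad n\omega^3\le1/s .$$

By Theorem 1(i), $|H|\le\|c\|^2/\tau_L^2\lesssim s2^L$. Part (ii) then gives

$$s\tau^2+\|v\|^2=O_P(s\tau^2\ell\,2^L)=O_P(n\omega^3\ell^{-2})=O_P\big(1/(s\ell^2)\big).\tag{10}$$

The vector $\delta=\beta-\check\beta=(\pi-\hat\pi)-\alpha_0(\gamma-\hat\gamma)$ depends only on the data. It has $O(s)$ nonzero entries, so $\|\delta\|\lesssim\sqrt s\,\tau$ and $\|\delta\|_1\lesssim s\tau$. Since $E[xf]=c-\Sigma g$,

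$$E[fh]=\delta^\top(c-\bar v)-\delta^\top\zeta+\delta^\top(v-\Sigma g)+E[fr_1].$$

We bound the four terms in turn.

- By Theorem 1(ii), the first is $\lesssim s\tau^22^{-L/2}\lesssim\ell^{-3}n^{-1/2}$.
- Given the data, the second is centered with standard deviation $\lesssim\|\delta\|\tau\sqrt\ell\lesssim\sqrt{s\ell}\,\tau^2\lesssim\ell^{-5/2}n^{-1/2}$.
- By Theorem 1(iii) and (10), the third is $\lesssim s\tau^2\|v\|=O_P(\ell^{-4}n^{-1/2})$.
- By Cauchy–Schwarz and (10), the fourth is $\lesssim(\sqrt s\,\tau+\|v\|)\sqrt{s\ell/n}=O_P(\ell^{-1/2}n^{-1/2})$.

This proves (9).

**Step 4: Proof of (9) in case (b).** Here

$$\tau^2\asymp\ell^{-3}(nsD)^{-1/2},\qquad \tau_L^2\asymp\ell^2/n .$$

The growth condition implies $\tau n^{3/8}\to\infty$ and $n^{-3/4}s\tau^2=o(1/n)$.

We first confine all three corrections to one small set that does not depend on the levels. Let $A_0$ consist of the supports of $\beta,\gamma,\hat\gamma,\hat\pi$, together with all $j$ such that $|E[x_jr]|>\tau_L/2$ for $r=r_2$ or $r=r_1+\alpha_0r_2$. By Theorem 1(i) and (5), $|A_0|\lesssim s$. If $j$ is neither in nor adjacent to $A_0$, then (6) and Assumption 3(ii) give, for either response,

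$$|c_j|\le n^{-3/8}\|\theta-\hat\theta\|+\tau_L/2\le\tau_L .$$

Thus $H$ lies within distance one of $A_0$. Let $A$ be the set of vertices within distance $T+1$ of $A_0$. It depends only on the data. As $T+1\le\log^2n$ for large $n$, we have $|A|\lesssim sD=o(\sqrt n)$. By Theorem 1(iv), all three corrected fits are supported on $A$.

For each correction, Theorem 1(ii) gives $\|v\|^2=O_P(sD\tau^2\ell)=o_P(1)$, and therefore $\tau\|v\|=O_P(\ell^{-5/2}n^{-1/2})$. Define $e=(\Sigma g-v)+(\bar v-c)$, so that $\Sigma g-c=\zeta+e$. Parts (ii) and (iii) yield

$$\|e_A\|=O_P(\sqrt{sD}\,\tau_L),\qquad \|\zeta_A\|=O_P(\sqrt{sD\ell}\,\tau).\tag{11}$$

Let $\theta^*$ be the coefficient of the population projection of $w$ on $x_A$, extended by zeros. Then $c_A=\Sigma_{AA}(\theta^*-\hat\theta)_A$, and so

$$(\hat\theta+g-\theta^*)_A=\Sigma_{AA}^{-1}(\zeta+e)_A.\tag{12}$$

Write $(\zeta,e)$ for the pair belonging to $\tilde\gamma$. Write $(\zeta',e')$ for the pair belonging to $\check\pi$ minus $\alpha_0$ times the pair belonging to $\check\gamma$. Both satisfy (11). Given the data they are independent, since they use different levels.

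The set $A$ contains the supports of $\beta$ and $\gamma$. Hence the components of $f$ and $h$ orthogonal to $x_A$ are those of $r_2$ and $r_1$, and their inner product is $O(s\ell/n)$. By (12) and linearity of projection,

$$E[fh]=O(s\ell/n)+\zeta_A^\top\Sigma_{AA}^{-1}(\zeta'+e')_A+e_A^\top\Sigma_{AA}^{-1}\zeta'_A+e_A^\top\Sigma_{AA}^{-1}e'_A .$$

We bound the three bilinear terms.

- Given the data and $(\zeta',e')$, the first is centered with standard deviation $\lesssim\tau\sqrt\ell\,\|(\zeta'+e')_A\|$.
- Given the data and $e$, the second is centered with standard deviation $\lesssim\tau\sqrt\ell\,\|e_A\|$.
- The third is $\lesssim\|e_A\|\|e'_A\|$.

Using (11) and $\tau_L\le\tau$, we conclude that

$$E[fh]=O_P\big(\sqrt{sD}\,\tau^2\ell+sD\ell^2/n\big)=O_P\big(\ell^{-2}n^{-1/2}+sD\ell^2/n\big)=o_P(n^{-1/2}).\qquad∎$$

### Proof of Theorem 3

We have $s\tau^2\lesssim1/\ell\to0$ and $mT\lesssim s\ell^3=o(n)$. By Theorem 1(i), $\hat\gamma$ has $O(s)$ nonzero entries, so the time is $O(pmT+ns)=O(ps\ell^3)$. As in Step 2 above, $E[(\hat F-F)^4]=o_P(1)$.

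Given the pilot, $(\hat F-F)\xi$ is centered with variance $o_P(1)$. Hence $\mathbb E_I[\hat F\xi]=\mathbb E_I[F\xi]+o_P(n^{-1/2})$, while $\mathbb E_I[\hat Fd]=E[F^2]+o_P(1)$. Their ratio is $\hat\alpha-\alpha_0$. Consistency of $\hat\sigma^2$ and the normal limit follow as in Step 2. ∎

### Proof of Theorem 4

As in Cai and Guo (2017), we vary the parameter while keeping the law of $(d,y)$ fixed. Let $(d,y)\sim N(0,\mathrm{Id}_2)$. For an angle $\varphi$ and a vector $b\in\{0,a\}^p$, put

$$w_\varphi=d\cos\varphi+y\sin\varphi,\qquad x=b\,w_\varphi+z,$$

where $z\sim N(0,\mathrm{Id}_p)$ is independent of $(d,y)$. Write $J=\mathrm{supp}(b)$, $k=|J|$ and $t=\|b\|^2=ka^2$. Then

$$\Sigma=\mathrm{Id}+bb^\top,\qquad E[w_\varphi\mid x]=\frac{b^\top x}{1+t},\qquad \mathrm{Var}(w_\varphi\mid x)=\frac1{1+t}.$$

The variable $y\cos\varphi-d\sin\varphi$ is independent of $(w_\varphi,x)$.

We use the prior under which the events $\{j\in J\}$ are independent with probability $\varrho\le1/2$. The *transcript* consists of all $(y_i,d_i)$, the internal randomness of the procedure, and the entries read. Without loss of generality no entry is read twice. Let $N_j$ be the number of entries read in column $j$. The next lemma adapts the argument of Arias-Castro et al. (2013).

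**Lemma 1.** *Fix $\varphi$ and suppose that $a^2B\log n/p\to0$. Given the transcript, the events $\{j\in J\}$ are independent. Their posterior probabilities $q_j$ satisfy $E\sum_j|q_j-\varrho|=o(p\varrho)$.*

*Proof.* Given $b$ and all $(y_i,d_i)$, the entries $x_{ij}$ are independent $N(b_jw_{\varphi,i},1)$. The rule for choosing the next entry does not involve $b$. The likelihood therefore factorizes over columns, which proves independence.

Let $P_j^0$ and $P_j^1$ be the laws of the transcript given $j\notin J$ and given $j\in J$. Bayes' formula gives

$$E|q_j-\varrho|=2\varrho(1-\varrho)\,\mathrm{TV}(P_j^0,P_j^1).$$

Condition on values of the $(y_i,d_i)$ with $\max_iw_{\varphi,i}^2\le4\log n$. This event has probability at least $1-2/n$. If the other coordinates of $b$ are also fixed, the chain rule bounds the Kullback–Leibler divergence from $j\notin J$ to $j\in J$ by $2a^2\log n$ times the mean of $N_j$ under $j\notin J$. By convexity, the bound remains valid after averaging over those coordinates.

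The budget gives $\sum_jE[N_j\mid j\notin J]\le B/(1-\varrho)\le2B$, also conditionally on the $(y_i,d_i)$. The inequalities of Pinsker and Jensen now yield

$$\frac1p\sum_j\mathrm{TV}(P_j^0,P_j^1)\le\sqrt{\frac{2a^2B\log n}{p}}+\frac2n\to0.\qquad∎$$

**Part (i).** Take $\varphi=\pi/4$. Then

$$\mathrm{Var}(d\mid x)=\mathrm{Var}(y\mid x)=\frac{2+t}{2(1+t)},\qquad \mathrm{Cov}(y,d\mid x)=-\frac{t}{2(1+t)}.$$

So (1)–(2) hold with $r_1=r_2=0$ and

$$\alpha_0=-\frac{t}{2+t},\qquad \gamma=\frac{b}{\sqrt2\,(1+t)},\qquad \beta=(1-\alpha_0)\gamma .$$

Suppose that $k\le s$, $sa^2\le1$ and $sa^4\le n^{-3/4}$. Then the eigenvalues of $\Sigma$ lie in $[1,2]$, $E[\nu^2]\ge3/4$ and $E[\nu^2\xi^2]\ge1/2$. Assumption 3 holds with the empty graph. Hence the distribution belongs to $\mathbf P_n$.

Choose $a^2=R_n/\sqrt{ns}$, where $R_n\to\infty$ so slowly that $R_n\le n^{1/8}$ and $a^2B\log n/p\to0$. The two conditions on $a$ then hold. Take $p\varrho=c_0s$ with $c_0=1/400$.

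By Lemma 1, the posterior law of $k$ is that of a sum of independent Bernoulli variables. With probability tending to one its variance satisfies

$$V=\sum_jq_j(1-q_j)\ge p\varrho(1-\varrho)-\sum_j|q_j-\varrho|\ge c_0s/2 .$$

Let $\hat k$ be any function of the transcript. Put $W=k-\hat k$, and let $\mu$ be the posterior mean of $W$. Under the posterior,

$$E[W^2]=V+\mu^2,\qquad E[W^4]\le8(3V^2+V+\mu^4).$$

When $V\ge c_0s/2$, the Paley–Zygmund inequality gives

$$P(W^2\ge V/2\mid\text{transcript})\ge\frac{1}{96+32/V}\ge\frac{c_0}{160}.$$

Under the prior, $P(k>s)\le E[k(k-1)]/s^2\le c_0^2$. Therefore, with probability at least $c_0/160-c_0^2-o(1)$, both $k\le s$ and $|\hat k-k|\ge\sqrt{c_0s}/2$. The constant $c_0/160-c_0^2$ is positive.

Given $\hat\alpha$, project it onto $[-1/3,0]$, which does not increase its error when $k\le s$. Define $\hat k$ by inverting $\alpha=-ka^2/(2+ka^2)$. On $[0,1]$ the derivative of $t/(2+t)$ is at least $2/9$. On the event just described,

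$$\sqrt n\,|\hat\alpha-\alpha_0|\ge\tfrac29\sqrt n\,a^2|\hat k-k|\ge\sqrt{c_0}\,R_n/9\to\infty .$$

The supremum over $\mathbf P_n$ is at least the prior probability of this event, which proves (i).

**Part (ii).** Use the same family with $a^2=\epsilon_n/s$ and $p\varrho=s/2$. The conditions on $a$ hold, and Lemma 1 applies. The event $G=\{s/4\le k\le s\}$ has probability bounded below by an absolute constant. This follows from Chebyshev's inequality for $s\ge16$ and from the Poisson limit for smaller $s$.

Let $\hat J=\{j:|\hat\gamma_j|\ge a/6\}$. On $G$ the nonzero entries of $\gamma$ exceed $a/3$. If also $\|\hat\gamma-\gamma\|^2\le\epsilon_n/288$, then $|\hat J\triangle J|\le s/8$. This implies $|\hat J|\le2s$ and $|\hat J\cap J|\ge s/8$. However,

$$E\big[|\hat J\cap J|\,1\{|\hat J|\le2s\}\big]\le2s\varrho+E\sum_j|q_j-\varrho|=o(s).$$

By Markov's inequality, $P(G,\ \|\hat\gamma-\gamma\|^2\le\epsilon_n/288)\to0$, which proves (ii).

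**Part (iii).** Take $a^2=1/s$ and $p\varrho=s/2$. For $0\le\varphi\le\pi/4$, the variable $y-d\tan\varphi$ is independent of $x$. The instrumental variable model thus holds with $\alpha_0=\tan\varphi$. On $G$,

$$E[F^2]=\frac{t\cos^2\varphi}{1+t}\ge\frac1{10},\qquad E[F^2\xi^2]=\frac{t}{1+t}\ge\frac15,$$

so the distribution belongs to $\mathbf Q_n$.

Under $\varphi=0$, Lemma 1 and $N_j\le n$ show that few entries of relevant instruments are read:

$$E\sum_{j\in J}N_j=E\sum_jN_jq_j\le\varrho B+nE\sum_j|q_j-\varrho|=o(ns).\tag{13}$$

Let $\mathrm{KL}(b)$ be the divergence of the transcript law at $(b,0)$ from that at $(b,\varphi)$. Put $\chi_i=d_i^2+y_i^2$, so that $(w_{\varphi,i}-w_{0,i})^2\le\varphi^2\chi_i$. The chain rule gives, for every $\Lambda>0$,

$$E\,\mathrm{KL}(b)\le\frac{\varphi^2}{2s}\Big(\Lambda\,E\sum_{j\in J}N_j+\frac{ns}{2}\,E\big[\chi_11\{\chi_1>\Lambda\}\big]\Big).$$

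Take $\varphi=3u/\sqrt n$. By (13), letting first $n\to\infty$ and then $\Lambda\to\infty$ shows that $E\,\mathrm{KL}(b)\to0$.

Since $P(G)$ is bounded below, there is a sequence of vectors $b$ satisfying $G$ with $\mathrm{KL}(b)\to0$. The two transcript laws then approach each other in total variation, while their treatment effects differ by at least $3u/\sqrt n$. Under one of them, $P(\sqrt n|\hat\alpha-\alpha_0|>u)\ge1/2-o(1)$. ∎
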